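# Replacing Human Decision Makers without a Winner's Curse

Claude

*Autonomous unpublished manuscript*

## 1. Motivation and overview

### How often is a "95% certain" replacement a mistake?

Feng, Hong, Tang & Wang (2025, *Management Science*) replace a doctor when some algorithm has error rates no higher than hers, with posterior probability at least $\tau$. Dingli Wang (2026–27, *Robust Replacement of Human Decision Makers under Distribution Shift*; "Wang" below) uses the algorithm's worst-case rates over a set of deployment distributions.

Both use the doctor's history twice, first to choose the algorithm and then to certify it. A hospital needs to know how often this ends in harm. Feng et al. call their frequentist alternative heuristic, and they set aside a test of whether the doctor lies below the ROC curve because it names no replacement. Wang bounds the size of the harm, allowing a slack of order $\sqrt{\log J/n}$ for $J$ doctors with $n$ cases each.

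### Running example: the case mix changes

A doctor misses 10% of sick patients who have symptoms and 50% of those who do not. An algorithm misses 25% of each group. With equal groups the algorithm wins, 25% against 30%. If 90% of future sick patients have symptoms, it loses, 25% against 14%.

Wang's assumption (2.4), that the doctor's overall rates stay fixed, excludes this shift. To allow it, the algorithm must dominate within every stratum, so there are $k$ error rates instead of two. A search can then exploit whichever rate the history happens to overstate. The probability of a harmful replacement can approach $1-\tau^k$, which is **87%** for $\tau=0.95$ and $k=40$.

### This paper

1. **Convexity removes the winner's curse.** Allow mixtures of algorithms and select by posterior expected harm. The expected number of error rates that replacement makes worse is then at most $\log(1/\tau)$, or **0.0513** at $\tau=0.95$. This holds for every history length, every $k$, every number of algorithms and every set of shifts. The constant is sharp, and no sample splitting or selection correction is used.
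2. **The inequality is general.** It applies to any convex decision problem whose constraint levels are estimated independently. It also covers maximization of the posterior probability itself, exactly in the normal model and asymptotically for Beta posteriors.
3. **The rule is optimal doctor by doctor, up to a constant.** For interior error rates, it needs at most a constant multiple of the cases required by any safe procedure, even one tailored to that doctor. Its welfare loss vanishes as the history grows.
4. **Estimated worst cases need no slack.** The same guarantee holds for deterministic thresholds of any score when the worst-case rates come from a finite validation sample.

### Related literature

- **Selecting and certifying.** A fixed candidate can be certified by an intersection–union test (Berger 1982). Selected candidates are handled by data splitting (Thomas, Theocharous & Ghavamzadeh 2015; Zhang, Wu & Qian 2026, arXiv:2609.13714), multiple testing (Angelopoulos et al., arXiv:2110.01052), added noise (Cho, Pop, Evnine & Kallus 2025, arXiv:2503.12760), or corrected intervals (Andrews, Kitagawa & McCloskey 2024; Zrnic & Fithian 2024).
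  → These methods allow dependence and nonconvex classes. With independence and convexity, no correction is needed.
- **Posteriors as frequentist evidence.** Casella & Berger (1987), Efron & Tibshirani (1998), Balch, Martin & Ferson (2019) and Martin (2024, arXiv:2404.16228) study fixed hypotheses, including the role of their curvature. For Bayesian chance constraints, Jaiswal, Honnappa & Rao (arXiv:2106.12199) prove consistency and bound the chance of accepting a fixed infeasible point.
  → Here the hypothesis is optimized on the data, and the bound is finite-sample and dimension-free.
- **Allocating an error budget.** Šidák (1967) fixes the allocation. Ono & Williams (2008) optimize it for a known noise law. Ignatiadis & Huber (2021) learn it from other folds.
  → Here each share depends on the observations it is applied to.

The proofs borrow leave-one-out conditioning from multiple testing, the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma, and the sparse priors of Ingster (1997).

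## 2. The rule

### Data and timing

A *cell* $l=(s,y)$ consists of the patients in stratum $s$ with true label $y\in\{0,1\}$. There are $k$ cells. The doctor's error rate in cell $l$ is $\theta_l$. Her history has $n_l\ge1$ cases there, with independent error counts $S_l\sim\mathrm{Bin}(n_l,\theta_l)$.

At deployment her error rate *within each cell* is unchanged. The shares of the cells are arbitrary, so the prevalence and her overall rates may change. The law of the algorithm's data $X$ in cell $l$ lies in a given set $\mathcal B_l$, such as a Wasserstein ball.

An algorithm $f$ flags a case with probability $f(X)$. Its worst-case rates are

$$e_{s,0}(f)=\sup_{Q\in\mathcal B_{s,0}}\mathbb E_Q f,\qquad e_{s,1}(f)=\sup_{Q\in\mathcal B_{s,1}}\mathbb E_Q(1-f).$$

They are convex in $f$ and are treated as known until Section 5. The class $\mathcal F$ consists of all mixtures of finitely many base algorithms. The planner has a continuous convex cost $R:\mathcal F\to[0,1]$, for example a weighted average of the $e_l$, or zero.

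Say that $f$ *dominates* if $e_l(f)\le\theta_l$ for all $l$. It then does at least as well as the doctor under every admissible shift and every case mix, for all stratum-specific error costs. Any other replacement is called *harmful*.

### Select by expected harm, test by posterior probability

Use independent $\mathrm{Beta}(S_l,n_l-S_l+1)$ posteriors. Their distribution functions are the Clopper–Pearson curves

$$p_l(c)=\mathbb P\{\mathrm{Bin}(n_l,c)\ge S_l\mid S_l\},$$

extended constantly outside $[0,1]$. If $S_l=0$, then $p_l\equiv1$. The posterior probability of strict dominance is

$$q(f)=\prod_{l}\{1-p_l(e_l(f))\}.\tag{1}$$

The posterior mean of the harm $(c-\theta_l)_+$ is $\Psi_l(c)=\int_0^c p_l(u)\,du$.

**Definition 1.** Put $\delta=\log(1/\tau)$. Let $\hat f$ minimize

$$\frac\delta4R(f)+\sum_l\sqrt{n_l}\,\Psi_l(e_l(f))$$

over $\mathcal F$. Replace the doctor by $\hat f$ if $q(\hat f)\ge\tau$.

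This is one convex program. All selections below are taken to be measurable.

## 3. Statistical guarantees

### Theorem 1: a convex search does not overfit

The main result uses only three conditions.

**(A) Independent evidence.** The data sets $D_1,\dots,D_k$ are independent. Each $D_l$ determines a continuous nondecreasing curve $p_l:\mathbb R\to[0,1]$. At the true value $\theta_l\in\mathbb R$,
$$\mathbb P\{p_l(\theta_l)\le u\}\le u\qquad(0\le u\le1).$$
Write $\psi_l=-\log(1-p_l)$.

**(B) Convexity.** $\mathcal F$ is any convex set, and $R,e_1,\dots,e_k:\mathcal F\to\mathbb R$ are convex. None of these depends on the data. Define $q$ by (1).

**(C) Selection.** There are nonrandom, continuous, concave, strictly increasing functions $G_l:[0,\infty)\to[0,\infty)$ such that, whenever $q(\hat f)\ge\tau$,

$$R(f)-R(\hat f)+\sum_lG_l\big(\psi_l(e_l(\hat f))\big)\{e_l(f)-e_l(\hat f)\}\ge0\quad\text{for all }f\in\mathcal F.\tag{2}$$

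Condition (2) is the first-order condition for minimizing $R+\sum_lA_l\circ e_l$, where $A_l'=G_l\circ\psi_l$. To see this, bound $R$ and the $e_l$ by their chords on the segment from $\hat f$ to $f$, and differentiate at $\hat f$. Definition 1 is the case $G_l(x)=\sqrt{n_l}(1-e^{-x})$, with cost $\delta R/4$.

**Theorem 1.** *Assume (A)–(C), with $0<\tau<1$, and let*

$$N=\mathbb I\{q(\hat f)\ge\tau\}\cdot\#\{l:e_l(\hat f)\ge\theta_l\}.$$

*Then*

$$\boxed{\ \mathbb P(N\ge1)\le\mathbb EN\le\log(1/\tau).\ }$$

The test divides an error budget $\log(1/\tau)$ among the cells. The danger is that each cell receives the whole budget exactly when its own data mislead. The proof considers, all at once, the solutions that would be selected if each cell in turn misled. Their mixtures are feasible, and optimality against those mixtures forces these counterfactual shares to fit within a single budget.

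### Three examples: the constant is sharp, and convexity and independence are needed

Take independent uniform variables $U_l$ on $[0,1]$, with $\theta_l=0$ and $p_l(c)=\min\{1,(U_l+c)_+\}$. Minimize $R+\sum_l\int_0^{e_l}p_l$.

**Sharpness.** Let $\mathcal F=[-1,1]^k$, $e(f)=f$ and $R=-\pi\sum_l f_l$, where $\pi=1-\tau^{1/k}$. Then $\hat f_l=\pi-U_l$ and $q(\hat f)=\tau$. Hence $\mathbb P(N\ge1)=1-\tau$, and $\mathbb EN=k\pi\to\log(1/\tau)$.

**Without convexity.** Let $R=0$ and take $k$ algorithms. The $i$th has $e_i=\eta\in(0,1-\tau)$ and all other coordinates $-1$. The one with the smallest $U_i$ is selected, and a harmful replacement occurs with probability $1-(\tau+\eta)^k$. *Enlarging* the class to its mixtures brings this down to at most $\log(1/\tau)$.

**Without independence.** Let $R=0$, $\mathcal F=[-1,1]^m$ and $\pi=m^{-2/3}$. Put $e_l=f_l$, and add partner cells with $e_{l'}=-3-f_l$ and $\theta_{l'}=0$. Let $p_{l'}$ equal $\pi\mathbb I\{U_l\le\pi\}$ below $-1$ and rise linearly to 1 at zero. Every curve is valid. Yet $M\sim\mathrm{Bin}(m,\pi)$ constraints fail, while $q(\hat f)=(1-\pi)^{2M}\to1$ in probability. The probability of a harmful replacement tends to one.

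### Corollary 1: the highest posterior probability can be trusted

Feng et al. and Wang's Definition 3 select by maximizing $q$.

**Corollary 1.** *Assume (B), and let $\hat f$ maximize $q$.*

*(i) If the data are independent $Z_l\sim\mathcal N(\theta_l,\sigma_l^2)$, with known variances and flat priors, then $\mathbb EN\le\log(1/\tau)$ for every $k$.*

*(ii) Take binomial histories with $\mathrm{Beta}(a_0+S_l,a_0+n_l-S_l)$ posteriors. Fix $a_0>0$, $k$ and $\theta\in(0,1)^k$. Then $\mathbb EN\le\log(1/\tau)+o(1)$ as $\min_l n_l\to\infty$, uniformly over convex classes.*

### Corollary 2: few of the replacements are harmful

**Corollary 2.** *For $J$ doctors with independent histories, select $\hat f_j$ as in Definition 1 and put $V_j=-\log q_j(\hat f_j)$. Replace the doctors chosen by the Benjamini–Hochberg (1995) procedure applied to $V_1,\dots,V_J$ at level $\alpha$. The expected share of harmful replacements, counted as zero if nobody is replaced, is at most $\alpha$.*

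### More than two diagnoses

Give each combination of stratum, true diagnosis and wrong decision its own cell. Counts within a stratum and true diagnosis are multinomial, but they can be made independent.

For each such group, draw a Poisson number with a prespecified mean $\nu$ and use that many of its cases. Retain the doctor if any group runs out. With unlimited histories the counts would be independent $\mathrm{Poisson}(\nu\theta_l)$, and the curves $p_l(c)=\mathbb P\{\mathrm{Poisson}(\nu c)\ge S_l\mid S_l\}$ would satisfy (A). Extra retentions only reduce $N$, so Theorem 1 covers entire confusion matrices.

## 4. What the rule gives up, and the choice of algorithm

Return to the setting of Section 2. For a dominating algorithm $f$, define

$$\mathcal C(f)=\sum_l\exp\{-n_l(\theta_l-e_l(f))^2/2\}.$$

### Theorem 2: only the close comparisons count

**Theorem 2.** *Let $\delta\le1$. For every dominating $f\in\mathcal F$, the rule of Definition 1 satisfies*

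$$\mathbb P(\text{retain})\le\frac{16\,\mathcal C(f)}\delta,\qquad \mathbb E\{R(\hat f)-R(f)\}_+\le\frac{16\,\mathcal C(f)}\delta.$$

Cells in which the algorithm is clearly better contribute almost nothing, and the rule need not be told which they are.

There is also no persistent welfare loss like Wang's threshold term. Suppose some $f^0$ dominates with margin $\Delta$ in every cell, and let $f^*$ be the cheapest dominating algorithm. Put $n=\min_l n_l$ and $\mu=\sqrt{2\log(16kn/\delta)/n}$. If $\mu\le\Delta$, apply Theorem 2 to $(1-\mu/\Delta)f^*+(\mu/\Delta)f^0$. This gives

$$\mathbb P(\text{retain})\le1/n,\qquad \mathbb E\{R(\hat f)-R(f^*)\}_+\le\mu/\Delta+1/n.$$

### Theorem 3: no safe procedure needs much less data, for any doctor

Call a possibly randomized procedure *$\delta$-safe* if its probability of a harmful replacement is at most $\delta$ for every doctor in $[0,1]^k$. Definition 1 is $\delta$-safe by Theorem 1.

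**Theorem 3.** *There is an absolute constant $M_0$ with the following property. Let $\delta\le0.05$, $a>0$, $\theta\in[a,1-a]^k$ and $n_l\ge\log(k/\delta)$. Suppose some $\delta$-safe procedure with cell sizes $(n_l)$ replaces doctor $\theta$ with probability at least $1/2$. Then, for every integer $M\ge M_0/a^2$, Definition 1 with cell sizes $(Mn_l)$ replaces her with probability at least $1-\delta$.*

The competitor may be designed for this particular $\theta$. The factor does not depend on $k$, $\mathcal F$, $\delta$ or the shifts. I have not optimized $M_0$.

## 5. Pointwise and average budgets, estimated from data

Now fix any score and thresholds $t_1<\dots<t_K$. The planner uses one deterministic threshold in each recorded stratum, or one common threshold. With a single stratum this is Wang's setting.

Let $w_l(i)$ be the unknown worst-case error rate of threshold $i$ in cell $l$. It is nondecreasing in $i$ for sick cells and nonincreasing for healthy cells. Let $\hat w_l(i)$ be the same quantity computed exactly from $n_l'$ independent validation cases, under a pointwise or an average budget. Put

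$$P_l(i)=\min\left\{1,\ 2\exp\left(-\frac{2\{S_l/n_l-\hat w_l(i)\}_+^2}{\{n_l^{-1/2}+(n_l')^{-1/2}\}^2}\right)\right\}.$$

Let $z_s\in[1,K]$ stand for the threshold with the nearest index. Interpolate $P_l$ to a continuous function $\bar P_l(z)$. It equals $P_l(i)$ on $[i-\frac12,i]$ for a sick cell and on $[i,i+\frac12]$ for a healthy cell, and it is linear in between.

Choose $\hat z$, in any fixed nonempty closed convex set of such vectors, to minimize

$$\sum_s\int_1^{z_s}\{\bar P_{s,1}(u)-\bar P_{s,0}(u)\}\,du.$$

Replace the doctor if $\prod_{s,y}\{1-\bar P_{s,y}(\hat z_s)\}\ge\tau$.

**Theorem 4.** *Over both the history and the validation sample, the probability of a harmful replacement is at most $\log(1/\tau)$.*

No smoothness, margin or complexity condition is imposed, and $K$ does not enter the bound. The ROC curve may be nonconcave or have jumps, because the convexity used is that of the threshold index. Any other valid p-values with the same monotonicity in $i$ can be substituted, such as Fisher's exact test under a pointwise budget.

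## 6. Conclusion

### Summary

A doctor's history can both select and certify her replacement. Over a convex class, a posterior cutoff of $e^{-\delta}$ limits the probability of harm to $\delta$, however many error rates are compared. The comparison can therefore be made within strata, which protects against arbitrary changes in their shares.

### Guidance for practice

- Use disjoint strata within which the doctor's performance is plausibly stable, and fix the length of the history in advance.
- Include mixtures in the search and deploy the algorithm that the program selects.
- Put welfare in the objective. Theorem 1 does not cover an arbitrary later choice among algorithms that pass the test, including Wang's welfare choice.

## Backup: proofs

### Lemma 1: counterfactual solutions share one budget

Assume (A)–(C), and put $v=\log(1/\tau)$. Extend $G_l$ to $\infty$ by its limit.

**Lemma 1.** *Fix data $d=(d_1,\dots,d_k)$ and a set $I$ of cells. For each $i\in I$, let $d^i$ be $d$ with its $i$th entry changed to some $d_i'$. Suppose that the selection $f^i$ at $d^i$ passes the test and has $e_i(f^i)\ge\theta_i$. Then*

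$$\sum_{l\in I}a_l\le v,\qquad\text{where }a_l=\min\{\psi_l(\theta_l;d_l),\psi_l(\theta_l;d_l')\}.$$

*Proof.* Assume $I$ is nonempty. Write

$$c_l^i=e_l(f^i),\qquad \psi_l^i=\psi_l(c_l^i;d_l^i),\qquad g_l^i=G_l(\psi_l^i).$$

Passing the test means $\sum_l\psi_l^i\le v$. Also $a_l\le\psi_l^l$ for $l\in I$, since $c_l^l\ge\theta_l$.

For a probability vector $\lambda$ on $I$, let bars denote $\lambda$-averages over $i$, and set $\lambda_l=0$ for $l\notin I$. Define

$$\Gamma_l=\sum_i\lambda_i(g_l^i-\bar g_l)(c_l^i-\bar c_l).$$

*Step 1: $\sum_l\Gamma_l\le0$.* Apply (2) at $f^i$ with $f=\bar f$. Since $g_l^i\ge0$ and $e_l(\bar f)\le\bar c_l$,

$$\sum_lg_l^i(c_l^i-\bar c_l)\le R(\bar f)-R(f^i).$$

Average over $i$ and use the convexity of $R$.

*Step 2: if $\lambda_l=0$, then $\Gamma_l\ge0$.* For every $i\ne l$, the point $(c_l^i,g_l^i)$ lies on the graph of the same nondecreasing function $\gamma_l(c)=G_l(\psi_l(c;d_l))$. Their covariance is therefore nonnegative.

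*Step 3: if $\lambda_l>0$ and $\bar g_l<G_l(a_l)$, then $\Gamma_l>0$.* Both $g_l^l$ and $\gamma_l(\theta_l)$ are at least $G_l(a_l)$, so both exceed $\bar g_l$. Some $i\ne l$ must then have $\gamma_l(c_l^i)<\bar g_l$. By continuity, $\gamma_l(u)=\bar g_l$ for some $u<\theta_l$. Rewrite

$$\Gamma_l=\sum_i\lambda_i(g_l^i-\bar g_l)(c_l^i-u).$$

The terms with $i\ne l$ are nonnegative by monotonicity. The term $i=l$ is positive because $c_l^l\ge\theta_l>u$.

*Step 4: one mixture works for every cell.* By Steps 1–3, every $\lambda$ has a coordinate $l$ with $\lambda_l>0$ and $\bar g_l\ge G_l(a_l)$.

The KKM lemma (1929) states that closed subsets $(K_l)_{l\in I}$ of the simplex have a common point if every $\lambda$ belongs to some $K_l$ with $\lambda_l>0$. Apply it to $K_l=\{\lambda:\bar g_l\ge G_l(a_l)\}$. At a common point, concavity gives

$$G_l\Big(\sum_i\lambda_i\psi_l^i\Big)\ge\bar g_l\ge G_l(a_l)\qquad(l\in I).$$

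Since $G_l$ is strictly increasing,

$$\sum_{l\in I}a_l\le\sum_i\lambda_i\sum_{l\in I}\psi_l^i\le v.\qquad\square$$

### Theorem 1

For later use, weaken validity in (A) to $\mathbb P\{p_l(\theta_l)\le u\}\le u+\eta$. I show that

$$\mathbb EN\le v+k\eta(1+v).\tag{3}$$

Theorem 1 is the case $\eta=0$.

Let $W_l=\psi_l(\theta_l;D_l)$, so that $\mathbb P(W_l\le b)\le1-e^{-b}+\eta$. Let

$$F_l=\{q(\hat f)\ge\tau,\ e_l(\hat f)\ge\theta_l\}.$$

Let $\pi_l(d_{-l})$ be the probability of $F_l$ over $D_l$, with the other data held at $d_{-l}$. Put

$$b_l(d_{-l})=-\log\{1-(\pi_l-\eta)_+\}.$$

Since $W_l\le v$ on $F_l$, we have $b_l\le v$.

Fix $d$. If $0\le b<b_l$, then $\mathbb P(W_l\le b)<\pi_l$. So some $d_l'$ has $(d_l',d_{-l})\in F_l$ and $\psi_l(\theta_l;d_l')>b$. Apply Lemma 1 to $I=\{l:b_l>0\}$ and let each such $b$ increase to its $b_l$. For every realization of the data,

$$\sum_l\min\{W_l,b_l\}\le v.\tag{4}$$

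By independence,

$$\mathbb E[\min\{W_l,b_l\}\mid D_{-l}]=\int_0^{b_l}\mathbb P(W_l>u)\,du\ge1-e^{-b_l}-\eta v\ge\pi_l-\eta(1+v).$$

Take expectations in (4) and use $\mathbb EN=\sum_l\mathbb E\pi_l$. $\square$

### Corollary 1

(i) Let $H=-\log(1-\Phi)$, and let $h=H'$ be the normal hazard. Then $\psi_l(c)=H((c-Z_l)/\sigma_l)$, so $\psi_l'=G_l\circ\psi_l$ with

$$G_l=\sigma_l^{-1}h\circ H^{-1},\qquad G_l(0)=0.$$

Its derivative at $H(z)$ is $(h(z)-z)/\sigma_l$. This is positive and decreasing, because $h'=h(h-z)\in(0,1)$ (Sampford 1953). Maximizing $q$ minimizes $\sum_l\psi_l\circ e_l$, so (C) holds with $R=0$. Condition (A) holds because $p_l(\theta_l)$ is uniform.

(ii) Use the same $G_l$, with $\sigma_l^2=\theta_l(1-\theta_l)/n_l$. If $1\le S_l<n_l$, the posterior density is log-concave and vanishes at zero. Its hazard $\psi_l'$, extended by $0$ below zero and by $\infty$ from one onward, is continuous and nondecreasing.

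Define auxiliary curves by $\tilde\psi_l=G_l^{-1}\circ\psi_l'$. If $S_l\in\{0,n_l\}$, put $\tilde\psi_l\equiv\infty$. By construction, the maximizer of $q$ satisfies (2) for the auxiliary curves whenever $\tilde q(\hat f)>0$.

By Stirling's formula and unimodality, the posterior density of $z=(c-S_l/n_l)/\sigma_l$ converges uniformly to the standard normal density, in probability. Hence $\psi_l-H(z)$ and $\sigma_l\psi_l'-h(z)$ tend to zero uniformly on every half-line $z\le z_0$. So does $\tilde\psi_l-H(z)$, because $H\circ h^{-1}$ is continuous on $[0,\infty)$.

It follows that $\tilde p_l(\theta_l)$ converges in law to a uniform variable, so (3) applies with $\eta\to0$. It also follows that, for fixed $\tau'<\tau$, $q(\hat f)\ge\tau$ implies $\tilde q(\hat f)\ge\tau'$ outside an event of vanishing probability. Neither that event nor $\eta$ depends on the class. Since $N\le k$, we get $\mathbb EN\le\log(1/\tau')+o(1)$. Let $\tau'\uparrow\tau$. $\square$

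### Corollary 2

Hold the selection fixed. It satisfies (2) at every cutoff, so Theorem 1 gives

$$\mathbb P(V_j\le v,\ \hat f_j\text{ does not dominate})\le v\qquad(v>0).$$

Let $K_j\ge1$ be the number of replacements when $V_j$ is set to zero. It is independent of doctor $j$'s history. Under the Benjamini–Hochberg procedure, she is replaced exactly when $V_j\le\alpha K_j/J$, and the number replaced is then $K_j$. Conditioning on $K_j$ bounds her contribution to the expected share by $\alpha/J$. Sum over $j$. $\square$

### Theorem 2

Write $c_l=e_l(f)$ and $\hat c_l=e_l(\hat f)$. Since $\Psi_l$ is convex and $\Psi_l(\hat c_l)\ge0$,

$$\Psi_l(c_l+n_l^{-1/2})\ge p_l(\hat c_l)(c_l+n_l^{-1/2}-\hat c_l).$$

Multiply by $\sqrt{n_l}$, sum, and use (2):

$$B:=\sum_l\sqrt{n_l}\,\Psi_l(c_l+n_l^{-1/2})\ \ge\ \sum_lp_l(\hat c_l)+\frac\delta4\{R(\hat f)-R(f)\}.\tag{5}$$

Hoeffding's inequality for the difference of two independent binomials gives $\mathbb Ep_l(c)\le\exp\{-n_l(\theta_l-c)_+^2\}$ for $c\ge0$. Put $z_l=\sqrt{n_l}(\theta_l-c_l)\ge0$. Using $u_+^2\ge(u+1)^2/2-1$ for $u\ge-1$,

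$$\mathbb EB\le\sum_l\int_{z_l-1}^\infty e^{-u_+^2}du\le e\sqrt{\pi/2}\sum_le^{-z_l^2/2}\le4\,\mathcal C(f).$$

The cost bound now follows from (5).

Retention implies $\sum_lp_l(\hat c_l)>1-\tau\ge\delta/2$. Since $R$ takes values in $[0,1]$, (5) then gives $B>\delta/4$. Markov's inequality completes the proof. $\square$

### Theorem 3

Let $A$ be the event that the competitor replaces the doctor by some $\tilde f$ with $e(\tilde f)\le\theta$. Then $\mathbb P_\theta(A)\ge0.45$. Define

$$f=\mathbb E_\theta[\tilde f\mid A]\in\mathcal F,\qquad m_l=\mathbb E_\theta[\theta_l-e_l(\tilde f)\mid A].$$

By Jensen's inequality, $\theta_l-e_l(f)\ge m_l$. Each $m_l$ is positive, since otherwise $A$ would be harmful for a doctor with slightly smaller $\theta_l$, contradicting safety.

Let $I=\{l:m_l\le a/8\}$. For $l\in I$, set

$$\theta_l'=\theta_l-4m_l\ge a/2,\qquad F_l=A\cap\{e_l(\tilde f)>\theta_l'\}.$$

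Markov's inequality gives $\mathbb P_\theta(F_l)\ge\frac34(0.45)>\frac13$.

Let $L_l$ be the likelihood ratio of $\mathrm{Bin}(n_l,\theta_l')$ to $\mathrm{Bin}(n_l,\theta_l)$. Then $\mathbb E_\theta L_l^2$ and $\mathbb E_\theta L_l^{-1}$ equal $[1+16m_l^2/\{x(1-x)\}]^{n_l}$, with $x=\theta_l$ and $x=\theta_l'$ respectively. In both cases $x(1-x)\ge a/4$, so

$$\mathbb E_\theta L_l^2\le\frac1{r_l},\qquad \mathbb E_\theta L_l^{-1}\le\frac1{r_l},\qquad\text{where }r_l=e^{-64n_lm_l^2/a}.$$

*Step 1: each $r_l$ is small.* The event $F_l$ is harmful when coordinate $l$ is lowered to $\theta_l'$. By Cauchy–Schwarz and safety,

$$\tfrac19\le\mathbb E_\theta[L_l\mathbb I_{F_l}]\ \mathbb E_\theta L_l^{-1}\le\delta/r_l.$$

Thus $r_l\le9\delta\le\delta^{1/4}$.

*Step 2: $T=\sum_{l\in I}r_l^3$ is bounded.* Suppose $T\ge1$. Draw a doctor by lowering each coordinate $l\in I$ independently with probability $\pi_l=T^{-3/4}r_l^2$. The mixture likelihood ratio $\Lambda=\prod_{l\in I}(1-\pi_l+\pi_lL_l)$ has mean one under $\theta$, and

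$$\mathbb E_\theta\Lambda^2\le\exp\Big(\sum_{l\in I}\pi_l^2/r_l\Big)=\exp(T^{-1/2}).$$

Given the data and the competitor's randomization, the coordinates remain independent. Coordinate $l$ is lowered with posterior probability $\pi_lL_l/(1-\pi_l+\pi_lL_l)$. This is at least $\pi_lr_l/12$ when $L_l\ge r_l/12$, and $\mathbb P_\theta(L_l<r_l/12)\le1/12$ by Markov's inequality. Therefore

$$\Xi=T^{-1}\sum_{l\in I}r_l^3\,\mathbb I\{F_l,\ L_l\ge r_l/12\}\in[0,1]$$

has $\mathbb E_\theta\Xi\ge1/4$.

Harm occurs whenever $F_l$ holds for a lowered coordinate. Its posterior probability is thus at least

$$1-e^{-T^{1/4}\Xi/12}\ge\Xi\,(1-e^{-T^{1/4}/12}).$$

Average under the mixture, and use $\mathbb E_\theta|\Lambda-1|\le(\mathbb E_\theta\Lambda^2-1)^{1/2}$. Safety gives

$$0.05\ge\tfrac14(1-e^{-T^{1/4}/12})-\{\exp(T^{-1/2})-1\}^{1/2}.$$

The right side tends to $1/4$ as $T\to\infty$. Hence $T\le T_0$ for an absolute constant $T_0$.

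*Step 3: apply Theorem 2.* Choose an absolute constant $j$ such that $T_0\delta^{j/4}\le\delta^4$ for all $\delta\le0.05$. Let $M_0=\max\{128(3+j),512\}$.

With cell sizes $Mn_l$, the cells in $I$ contribute at most $\sum_{l\in I} r_l^{3+j}\le\delta^4$ to $\mathcal C(f)$. Each other cell contributes at most $e^{-4n_l}\le(\delta/k)^4$. So $\mathcal C(f)\le2\delta^4$, and the probability of retention is at most $32\delta^3\le\delta$. $\square$

### Theorem 4

*Step 1: $P_l(i)$ is a valid p-value when $w_l(i)>\theta_l$.* For fixed $l$ and $i$,

$$\mathbb P\big\{w_l(i)-\hat w_l(i)>x/\sqrt{n_l'}\big\}\le e^{-2x^2}\quad\text{whenever }e^{-2x^2}\le\tfrac12.\tag{6}$$

Under a pointwise budget, $\hat w_l(i)$ averages the indicators that a case can be moved into error, so (6) is Hoeffding's inequality.

Under an average budget $\varepsilon_l>0$, the duality of Blanchet & Murthy (2019), as stated in Wang's Proposition 1, gives

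$$w_l(i)=\inf_{\lambda\ge0}\{\lambda\varepsilon_l+\mathbb E(1-\lambda d(X))_+\}.$$

Here $d$ is the distance to the region where the threshold errs, and $\hat w_l(i)$ has the same form under the empirical law. If that region is empty, both rates are zero. Since $(1-\lambda d)_+=\int_0^1\mathbb I\{\lambda d<u\}\,du$,

$$w_l(i)-\hat w_l(i)\le\sup_r(\mathbb P-\hat{\mathbb P})(d<r).$$

The one-sided Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) states that this supremum satisfies the tail bound in (6).

Now suppose $P_l(i)\le u<1$, and write $u=2e^{-2x^2}$. Since $w_l(i)>\theta_l$, either the event in (6) occurs or $S_l/n_l-\theta_l\ge x/\sqrt{n_l}$. Each has probability at most $u/2$.

*Step 2: apply Theorem 1 to the threshold index.* Let $D_l$ contain both samples from cell $l$. Given the cell sizes, these data sets are independent.

For a sick cell, put $e_l(z)=z_s$ and $p_l(c)=\bar P_l(c)$. Let $i_l$ be the first index with $w_l(i)>\theta_l$, and take $\theta_l^*=i_l-\frac12$.

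For a healthy cell, put $e_l(z)=-z_s$ and $p_l(c)=\bar P_l(-c)$. Let $i_l$ be the last such index, and take $\theta_l^*=-i_l-\frac12$.

Extend each curve constantly to the left, and let it rise continuously to 1 to the right of the range of $e_l$. If a cell has no harmful index, take $\theta_l^*$ to be a point beyond that range where $p_l=1$.

In every other cell, $p_l(\theta_l^*)=P_l(i_l)$ with $i_l$ nonrandom. Step 1 therefore gives (A) for the values $\theta_l^*$. The maps $e_l$ are linear, and the selection satisfies (C) with $G_l(x)=1-e^{-x}$ and $R=0$. A harmful threshold implies $e_l(\hat z)\ge\theta_l^*$ for some $l$, so Theorem 1 gives the claim. $\square$
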